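# Robust Langevin Sampling: A Hamiltonian Viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Bhatia, Ma, Dragan, Bartlett and Jordan for Rob-ULA, a Langevin algorithm for posterior sampling from contaminated data. The proof uses no stochastic calculus. It couples the algorithm to solutions of Newton's equation, and one Cauchy–Schwarz inequality then handles contraction, discretization and contamination together. Under the same hypotheses, the discretization error becomes linear in the condition number and loses its second-order term. The arXiv statement of the theorem has two slips. We show by example that both need correcting, and we prove the corrected statement.

## 1 Introduction

Since the work of Huber [12], a standard test of a statistical procedure has been whether it survives the replacement of an $\epsilon$ fraction of the data by arbitrary points. Bhatia et al. [2] posed this question for posterior sampling. Their method, Rob-ULA, runs the Unadjusted Langevin Algorithm (ULA) with a robust estimate of the gradient. Informally, their main theorem says that $\tilde O(d/\varepsilon_{\mathsf{acc}})$ iterations bring the squared Wasserstein distance to the clean posterior below $\varepsilon_{\mathsf{acc}}+\tilde O(\epsilon)$.

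Their proof interpolates the iterates by a stochastic differential equation. It then uses Girsanov's theorem, the Kolmogorov forward equation, a formula for the derivative of relative entropy, the log-Sobolev inequality and Talagrand's inequality. Coupling analyses of ULA are lighter, but they still rest on the Langevin diffusion.

We replace the diffusion by the ordinary differential equation $\ddot y=-\nabla f(y)$, which preserves the target when the initial velocity is Gaussian. We run it for exactly the time at which its linear part agrees with that of a Langevin step. Up to a small independent noise, the gap between the two chains is then an average of weighted sums of three vectors: the previous gap, the displacement along the trajectory, and the gradient error. Cauchy–Schwarz bounds such a sum. A special case of the same bound controls the second moment of the iterates, and an induction finishes the proof.

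The theorem cannot be proved exactly as printed in the arXiv version of [2]. One term has lost a factor $1/\bar m$ that is present in its derivation, and the explicit bound on the initial error tacitly puts the posterior mode at the origin. Our result implies the theorem once these two points are corrected, with no restriction on the mode.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states and proves the theorem. Section 5 recovers the bound of [2] and justifies the two corrections, and Section 6 concludes. Two lemmas, each a few lines long, are proved in the appendices.

## 2 Related Work

### 2.1 Robust statistical procedures

Efficient robust mean estimators in high dimension are due to Lai et al. [13] and Diakonikolas et al. [8]. Prasad et al. [17] applied such estimators to gradients in optimization, and Bhatia et al. [2] did so in sampling. The main theorem of [2] takes the accuracy of the gradient estimate as a hypothesis, and so do we.

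From [2] we keep the idea of controlling the gradient error through the second moment of the iterates, as well as the Gaussian computation of the initial error. None of its lemmas is assumed. Our numbering and corrections refer to the July 2019 arXiv version; we have not compared it with the journal version.

### 2.2 Sampling methods

The proof in [2] follows the entropy method of Cheng and Bartlett [4]. The simplest alternative we know is synchronous coupling with a stationary Langevin diffusion [5, 11], which Dalalyan and Karagulyan [6] extended to biased gradients. That argument needs the diffusion and its invariant law, a contraction lemma, a bound on $\int\|\nabla f\|^2\,dp^*$, and a local error estimate. It also assumes a bound on the bias that is uniform in time, as does the recent work of Xiong and Rao [20]. For Rob-ULA the bias may grow with the distance to the mode. A separate moment argument is therefore needed, and a uniform bound leaves a nondecaying dependence on the initialization.

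For exact gradients, a squared error of order $\kappa d\eta$ was obtained by Durmus, Majewski and Miasojedow [10]. Dalalyan and Karagulyan [7] recently refined it with a short diffusion coupling. Pedrotti and Whalley [16] obtain a better order in $\eta$ using the spectral calculus of the generator. We claim no new rate for exact gradients.

Several of our ingredients have precedents.

- Lemma 1 is a three-weight variant of the matrix convexity inequality used in [16, after (15)].
- The view of a Langevin step as one step of Hamiltonian Monte Carlo is classical [14]. Comparison with the exact Hamiltonian chain is used, for example, in [9].
- Separating a quadratic part of the potential and solving its dynamics exactly underlies the integrators of [18, 19].

The contribution here is the matched coupling of Section 4, which lets Lemma 1 carry the whole analysis.

## 3 Background

### 3.1 Problem setup

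Fix $n$ data points, of which a fraction $\epsilon$ are corrupted. Let $p^*\propto e^{-f}$ be the posterior on $\mathbb R^d$ given the clean points. Rob-ULA computes from all the data an estimate $\widehat\nabla f(\theta)$ of $\nabla f(\theta)$ and iterates
$$
\theta_{k+1}=\theta_k-\eta\,\widehat\nabla f(\theta_k)+\sqrt{2\eta}\,\xi_k, \tag{1}
$$
where the $\xi_k\sim\mathcal N(0,I)$ are independent of each other and of $\theta_0$. We write $p_k$ for the law of $\theta_k$ and $e_k=\widehat\nabla f(\theta_k)-\nabla f(\theta_k)$ for the gradient error.

As usual, $W_2^2(p,q)$ is the minimum of $\mathbb E\|X-Y\|^2$ over couplings of $X\sim p$ and $Y\sim q$, and $\mathrm{KL}(p\,\|\,q)=\int p\log(p/q)$.

### 3.2 Two classical facts

**Liouville's theorem** [1, §16; 14]. *Let $\nabla f$ be Lipschitz and let $y$ solve*
$$
\ddot y=-\nabla f(y). \tag{2}
$$
*If $(y(0),\dot y(0))\sim p^*\otimes\mathcal N(0,I)$, then $(y(t),\dot y(t))$ has this law for every $t$.*

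Indeed, the flow preserves both volume and the energy $f(y)+\frac12\|\dot y\|^2$. (If $f$ is not smooth, convolve it with a narrow Gaussian. The potentials and their gradients converge uniformly, so the flows converge and the invariance passes to the limit.)

**Talagrand's inequality** [3, 15]. *If $f$ is $m$-strongly convex, then $W_2^2(p,p^*)\le\frac2m\mathrm{KL}(p\,\|\,p^*)$ for every law $p$.*

We use the second fact only at $k=0$, to express the initial distance in the form chosen in [2].

## 4 Rob-ULA: An Elementary Analysis

### 4.1 A one-step inequality

The analysis rests on the following deterministic estimate.

**Lemma 1 (One-Step Inequality).** *Let $\psi$ be twice differentiable with $0\preceq\nabla^2\psi\preceq(\kappa-1)I$, and let $0<\eta\le1/\kappa$. Put $r=1-\eta$ and $\rho=1-\eta/2$. Then for all $x,y,z,e\in\mathbb R^d$,*
$$
\big\|r(x-y)-\eta\big(\nabla\psi(x)-\nabla\psi(z)\big)-\eta e\big\|^2
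\le\rho\Big(r\|x-y\|^2+\eta(\kappa-1)\|z-y\|^2+2\eta\|e\|^2\Big).
$$

**Remark.** The vector on the left is a combination of $x-y$, $z-y$ and $-2e$, with positive semidefinite weights that sum to $\rho I$. The lemma is Cauchy–Schwarz for these weights, which are written out in Appendix A.

### 4.2 Convergence analysis

The assumptions are those of [2], in shorter notation. Section 5.1 gives the translation.

**Assumption 1 (Smoothness and strong convexity).** The function $f$ is twice differentiable and $mI\preceq\nabla^2f\preceq LI$ with $m>0$. Its minimizer is $\tilde\theta$, and $\kappa=L/m$.

**Assumption 2 (Gradient error).** There are constants $0\le a\le\frac14$ and $b\ge0$ such that, at every iterate,
$$
\|e_k\|^2\le m^2\big(a\|\theta_k-\tilde\theta\|^2+b\big).
$$

**Theorem 2 (Main Result).** *Suppose Assumptions 1 and 2 hold. Let $p_0=\mathcal N(u,I/L)$ for any $u\in\mathbb R^d$, and let $0<\eta\le1/L$. Then for every $k\ge0$,*
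$$
W_2^2(p_k,p^*)\le\frac2m\Big(1-\frac{m\eta}2\Big)^{2k}\mathrm{KL}(p_0\,\|\,p^*)+2\kappa d\eta+2b+\frac{4ad}m. \tag{3}
$$

**Remarks.** The first term decays at least as fast as $e^{-mk\eta}$, and the second is the discretization error. The last two are the cost of contamination, since for Rob-ULA both $a$ and $b$ are proportional to $\epsilon$. The first two terms total at most $\varepsilon_{\mathsf{acc}}$ when
$$
\eta=\min\Big\{\frac1L,\frac{\varepsilon_{\mathsf{acc}}}{4\kappa d}\Big\}
\qquad\text{and}\qquad
k\ge\frac1{m\eta}\log\frac{4\,\mathrm{KL}(p_0\,\|\,p^*)}{m\,\varepsilon_{\mathsf{acc}}}.
$$
The initial divergence obeys a two-sided estimate, proved in Appendix B.

**Lemma 3 (Initial Error).** *Under Assumption 1, if $\theta_0\sim p_0=\mathcal N(u,I/L)$, then*
$$
m\,\mathbb E\|\theta_0-\tilde\theta\|^2-d\;\le\;2\,\mathrm{KL}(p_0\,\|\,p^*)\;\le\;d\log\kappa+L\|u-\tilde\theta\|^2.
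$$

### Proof of Theorem 2

The substitution $\theta\mapsto\sqrt m(\theta-\tilde\theta)$ replaces $(m,L,\eta,a,b)$ by $(1,\kappa,m\eta,a,mb)$ and multiplies both sides of (3) by $m$. So assume $m=1$ and $\tilde\theta=0$. Then $\psi=f-\frac12\|\cdot\|^2$ satisfies the hypothesis of Lemma 1, and $\nabla\psi(0)=0$. With $r$ and $\rho$ as in that lemma, (1) becomes
$$
\theta_{k+1}=r\theta_k-\eta\nabla\psi(\theta_k)-\eta e_k+\sqrt{2\eta}\,\xi_k. \tag{4}
$$

**The coupling.** Choose $s\in(0,\pi/2]$ with $\cos s=r$. Then
$$
\sin^2s+\eta^2=2\eta
\qquad\text{and}\qquad
\eta=1-\cos s\ge\frac{s^2}2-\frac{s^4}{24}\ge\frac{s^2}3.
$$
Let $(\theta_0,Y_0)$ be an optimal coupling of $p_0$ and $p^*$. Independently of it, take independent standard Gaussian vectors $V_k,\zeta_k$ for $k\ge0$. By the first identity, we may drive (4) with
$$
\sqrt{2\eta}\,\xi_k=V_k\sin s+\eta\zeta_k.
$$

Let $y_k$ solve (2) with $y_k(0)=Y_k$ and $\dot y_k(0)=V_k$, and set $Y_{k+1}=y_k(s)$. By Liouville's theorem and induction, $Y_k\sim p^*$ and $\dot y_k(t)\sim\mathcal N(0,I)$ for all $k$ and $t$. Hence, for $0\le t\le s$,
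$$
\mathbb E\|y_k(t)-Y_k\|^2\le t\int_0^t\mathbb E\|\dot y_k(\tau)\|^2\,d\tau=t^2d\le3\eta d. \tag{5}
$$

Equation (2) reads $\ddot y+y=-\nabla\psi(y)$, so variation of constants gives
$$
Y_{k+1}=rY_k+V_k\sin s-\eta\int_0^s\nabla\psi(y_k(t))\,\mu(dt),
\qquad \mu(dt)=\frac{\sin(s-t)}\eta\,dt.
$$
Since $1-\cos s=\eta$, the measure $\mu$ is a probability measure on $[0,s]$. Subtracting from (4),
$$
\theta_{k+1}-Y_{k+1}=\int_0^s\Big[r(\theta_k-Y_k)-\eta\big(\nabla\psi(\theta_k)-\nabla\psi(y_k(t))\big)-\eta e_k\Big]\mu(dt)+\eta\zeta_k. \tag{6}
$$

**Two recursions.** Put $M_k=\mathbb E\|\theta_k\|^2$ and $D_k=\mathbb E\|\theta_k-Y_k\|^2$. Assumption 2 gives $\mathbb E\|e_k\|^2\le aM_k+b$. In each of (4) and (6), the last summand is centered and independent of the rest.

Apply Lemma 1 to (4) with $y=z=0$:
$$
M_{k+1}\le\rho\big(rM_k+2\eta(aM_k+b)\big)+2\eta d
\overset{\mathsf{(i)}}{\le}\rho^2M_k+(1-\rho^2)(2b+3d). \tag{7}
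$$
Here $\mathsf{(i)}$ uses $r+2\eta a\le\rho$ and $1-\rho^2=\eta(1-\eta/4)\ge\eta\max\{\rho,\frac34\}$.

Next apply Jensen's inequality to the integral in (6), then Lemma 1 with $(x,y,z)=(\theta_k,Y_k,y_k(t))$, and then (5):
$$
\begin{aligned}
D_{k+1}&\le\rho\big(rD_k+3(\kappa-1)\eta^2d+2\eta(aM_k+b)\big)+\eta^2d\\
&\overset{\mathsf{(ii)}}{\le}\rho\big(rD_k+3\kappa\eta^2d+2\eta(aM_k+b)\big),
\end{aligned} \tag{8}
$$
where $\mathsf{(ii)}$ uses $3\rho\ge1$.

**Induction.** Let $K=2\,\mathrm{KL}(p_0\,\|\,p^*)$ and $R=2\kappa d\eta+2b+4ad$. Lemma 3 gives $M_0\le K+d$, so (7) yields
$$
M_k\le\rho^{2k}K+2b+3d\qquad\text{for all }k.
$$
Inserting this in (8) and using $a\le\frac14$,
$$
D_{k+1}\le\rho\Big(rD_k+\frac\eta2\rho^{2k}K+\frac{3\eta}2R\Big).
$$
Talagrand's inequality gives $D_0\le K$. If $D_k\le\rho^{2k}K+R$, then
$$
D_{k+1}\le\rho\Big(r+\frac\eta2\Big)\rho^{2k}K+\Big(1-\frac\eta2\Big)\Big(1+\frac\eta2\Big)R\le\rho^{2k+2}K+R.
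$$
Thus $W_2^2(p_k,p^*)\le D_k\le\rho^{2k}K+R$ for every $k$, which is (3). ∎

## 5 Consequences for the Original Bound

### 5.1 Recovering the theorem of Bhatia et al.

Write $\bar m=m/n$, $\bar L=L/n$ and $h=n\eta$. Theorem 2 of [2] assumes our Assumption 1, together with $p_0=\mathcal N(0,I/L)$, $h\le1/\bar L$ and
$$
\|e_k\|^2\le n^2\epsilon C_R\|\Sigma_{\theta_k}\|_2\log d,\qquad
\|\Sigma_\theta\|_2\le C_{\Sigma,1}\|\theta-\tilde\theta\|^2+C_{\Sigma,2},\qquad
\epsilon\le\frac{\bar m^2}{4C_RC_{\Sigma,1}\log d}.
$$
Here $\Sigma_\theta$ is the empirical covariance of the log-likelihood gradients of the clean points. These conditions give Assumption 2 with
$$
a=\frac{\epsilon C_RC_{\Sigma,1}\log d}{\bar m^2},\qquad b=\frac{\epsilon C_RC_{\Sigma,2}\log d}{\bar m^2}.
$$
Substituting into Theorem 2 and Lemma 3 gives the following.

**Corollary 4.** *Under the hypotheses of [2, Theorem 2],*
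$$
W_2^2(p_k,p^*)\le\frac{2e^{-\bar mkh}}{n\bar m}\mathrm{KL}(p_0\,\|\,p^*)
+2\frac{\bar L}{\bar m}\frac dnh
+\epsilon\Big(\frac{2C_RC_{\Sigma,2}}{\bar m^2}\log d+\frac{4C_RC_{\Sigma,1}}{\bar m^3}\frac{d\log d}n\Big),
$$
*and $\mathrm{KL}(p_0\,\|\,p^*)\le\frac d2\log(\bar L/\bar m)+\frac L2\|\tilde\theta\|^2$.*

**Remark.** The upper bound printed in [2] is
$$
\begin{aligned}
&\frac{2e^{-\bar mkh}}{n\bar m}\mathrm{KL}(p_0\,\|\,p^*)
+8\Big(C_RC_{\Sigma,2}\frac{\bar L^4}{\bar m^4}\epsilon\log d+\frac{\bar L^4}{\bar m^3}\frac dn\Big)h^2
+4\frac{\bar L^2}{\bar m^2}\frac dnh\\
&\qquad+\epsilon\Big(\frac{4C_RC_{\Sigma,2}}{\bar m^2}\log d+\frac{8C_RC_{\Sigma,1}}{\bar m^2}\frac{d\log d}n\Big).
\end{aligned} \tag{9}
$$
It is followed by a second form in which the divergence is replaced by $\frac d2\log(\bar L/\bar m)$. Two corrections are needed.

**(a)** The last $\bar m^2$ in (9) should be $\bar m^3$. In the proof in [2], the product $n^2C_{13}\epsilon\log d\cdot4d/(n\bar m)$ loses its $\bar m$ when it is collected into the quantity called $E$ there. With this factor restored, Corollary 4 has the same first term as (9), no $h^2$ term, and at most half of each remaining term. It also implies (9) exactly as printed whenever $\bar m\ge\frac12$ or $C_{\Sigma,1}=0$.

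**(b)** The second form presupposes $\tilde\theta=0$, and Corollary 4 gives it in that case. In general the term $\frac L2\|\tilde\theta\|^2$ must be kept. The first form needs no centering.

### 5.2 Two examples from Gaussian mean estimation

These examples show that the printed statement fails without the corrections. They play no part in the proof.

**Necessity of (a).** Take $d=2$, $n=10$ and $\epsilon=\frac1{10}$. Observation $i$ has likelihood $\mathcal N(\theta,I/\lambda_i)$ with a recorded precision $\lambda_i$, and every observed value is $0$. Nine points, including the corrupted one, have precision $\lambda$, and the tenth has precision $22\lambda$. The prior is $\mathcal N(0,I/(10\lambda))$. Then $\nabla f(\theta)=m\theta$ with $m=L=40\lambda$.

Nine of the ten sample gradients equal $\lambda\theta$. Since $\frac9{10}\ge(1-\epsilon)^2$, the truncation step of [2] keeps only this value. So
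$$
\widehat\nabla f(\theta)=n\lambda\theta+10\lambda\theta=\tfrac m2\theta.
$$
Also $\Sigma_\theta=v\,\theta\theta^\top$, where $v>0$ is the variance of the clean precisions. All the hypotheses hold with $C_{\Sigma,1}=v$, $C_{\Sigma,2}=0$, and $C_R$ chosen so that $a=\frac14$.

The iterates are centered isotropic Gaussians whose coordinate variance tends to $2/(m-m^2\eta/4)\ge2/m$. Hence
$$
\lim_{k\to\infty}W_2^2(p_k,p^*)\ge(\sqrt2-1)^2\frac dm>0.17\,\frac dm.
$$
On the other hand, (9) tends to $\big(8(m\eta)^2+4m\eta+2\bar m\big)d/m$. Choosing $\lambda$ and $\eta$ so that $\bar m=m\eta=0.01$ makes this less than $0.07\,d/m$.

**Necessity of (b).** Take $f(\theta)=\frac m2\|\theta-\tilde\theta\|^2$, with $\epsilon=0$ and $m\eta<1$. Comparing means gives $W_2^2(p_k,p^*)\ge(1-m\eta)^{2k}\|\tilde\theta\|^2$. This is unbounded in $\tilde\theta$, whereas the second printed form does not depend on $\tilde\theta$.

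## 6 Conclusions

The convergence guarantee for Rob-ULA follows from the invariance of the posterior under a Hamiltonian flow and one weighted Cauchy–Schwarz inequality. The argument covers the full range of step sizes and contamination levels in [2], and it uses the gradient estimator only through its mean squared error. A natural next question is whether an equally elementary coupling can reach the sharper dependence on the step size known for exact gradients [16].

## A Proof of Lemma 1

Write $\nabla\psi(x)-\nabla\psi(z)=H(x-z)$, where $H=\int_0^1\nabla^2\psi(z+t(x-z))\,dt$ is symmetric and $0\preceq H\preceq(\kappa-1)I$. The vector to be bounded equals
$$
(rI-\eta H)(x-y)+\eta H(z-y)+\tfrac\eta2(-2e).
$$
Work in an orthonormal eigenbasis of $H$. In a coordinate with eigenvalue $\lambda$, the three weights are $w_1=r-\eta\lambda$, $w_2=\eta\lambda$ and $w_3=\eta/2$. They are nonnegative because $\eta\kappa\le1$, and they sum to $\rho$. By Cauchy–Schwarz, for any reals $v_1,v_2,v_3$,
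$$
\Big(\sum_iw_iv_i\Big)^2\le\rho\sum_iw_iv_i^2\le\rho\Big(rv_1^2+\eta(\kappa-1)v_2^2+\frac\eta2v_3^2\Big).
$$
Apply this to the coordinates of $x-y$, $z-y$ and $-2e$, and sum. ∎

## B Proof of Lemma 3

Add a constant to $f$ so that $f(\tilde\theta)=0$. Then $\frac m2\|\theta-\tilde\theta\|^2\le f(\theta)\le\frac L2\|\theta-\tilde\theta\|^2$, so $Z=\int e^{-f}$ lies between $(2\pi/L)^{d/2}$ and $(2\pi/m)^{d/2}$. The formula for the entropy of a Gaussian gives
$$
2\,\mathrm{KL}(p_0\,\|\,p^*)=2\,\mathbb Ef(\theta_0)+\Big(2\log Z-d\log\frac{2\pi}L\Big)-d.
$$
The bracket lies between $0$ and $d\log\kappa$. The first term lies between $m\,\mathbb E\|\theta_0-\tilde\theta\|^2$ and $L\,\mathbb E\|\theta_0-\tilde\theta\|^2=L\|u-\tilde\theta\|^2+d$. Both bounds follow. ∎
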